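\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcV}{\mathcal{V}}
\newcommand{\mcI}{\mathcal{I}}
\newcommand{\ud}{\,\mathrm{d}}

\title{Time Stamps in Signatured Deep Fictitious Play:\\
A Sharp Threshold and a Runge Phenomenon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signatured deep fictitious play (Sig-DFP) solves mean-field games with common noise by writing the population average, at all times, as one linear functional of the depth-$M$ signature of the noise. The functional is fitted by least squares at a few time stamps, in practice $0$, $T/2$ and $T$. In this paper, we determine how many stamps are needed. When their positions, their weights and the choice among minimizers are all free, convergence for every mean-square continuous flow is possible with $M-2$ positive stamps and impossible with $M-3$. A shortage of stamps can also break the whole algorithm. We give a linear-quadratic game with an analytic random exposure to the common noise for which the smallest three-stamp fit of the equilibrium has norm $2^{M+o(M)}$. On this game, every limit of three-stamp Sig-DFP is exponentially large in $M$, even with exact best responses and infinitely many samples. Gauss--Radau stamps restore convergence whenever the best response is a contraction. The proofs use Brownian scaling to split the regression into one-dimensional weighted polynomial problems.
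\end{abstract}

\section{Introduction}

Mean-field games (MFGs) describe equilibria of large populations of small agents \citep{HMC,LL}. When the agents share a common noise $B$, the population law is random and depends on the past of $B$ \citep{CD}. A numerical method must then learn a functional of a path at every time.

The Sig-DFP algorithm of \citet{MH} does so with one regression per round of fictitious play. For agents interacting through an average $m_t=\EE[\iota(X_t)\vert\mcF^B_t]$, it uses the approximation
\[
m_t\approx\langle l,S^M(\hat B_{0:t})\rangle ,
\]
where $S^M$ is the signature of depth $M$ and $\hat B_t=(t,B_t)$. The functional $l$ does not depend on $t$. It is fitted at $t=0,T/2,T$ and then used on the whole interval. Lemma~4.1 of that paper says that a good $l$ exists for large $M$, and Theorem~4.1 there gives convergence provided that the fitted flow is accurate. It is natural to ask what connects the two statements: \emph{how many time stamps does the regression need in order to find a good functional?}

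Counting parameters does not answer this. There are exponentially many unknowns, but each stamp supplies an entire random variable. One might also expect too few stamps to cause only a bounded bias. We show that the required number grows with the depth, and that the error caused by too few stamps can grow exponentially.

{\bf Contribution.} Let $K$ be the number of stamps other than $t=0$.

1. The threshold for consistency is exactly $K=M-2$ (Theorem~\ref{thm:main}). The lower bound holds for all positions and weights of the stamps, and for every way of choosing among least-squares solutions. Equally spaced stamps require $K$ of order at least $M^2/\log M$.

2. On an explicit game, every limit of Sig-DFP is exponentially large for any fixed set of stamps that includes an interior time. This remains true for $K\le\kappa M$ stamps that fill the interval, for any $\kappa<1$ (Theorem~\ref{thm:game}). For weak coupling, Gauss--Radau stamps solve the same game (Corollary~\ref{cor:radau}).

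3. Even when the flow is exactly representable, three stamps amplify sampling noise. With $p$ features, $N$ samples and scalar common noise, the asymptotic mean squared error is at least of order $p^{2.58}/N$. With Gauss--Radau stamps it is $O(p/N)$ (Proposition~\ref{prop:noise}).

These results concern large $M$. They do not conflict with the experiments of \citet{MH}, where $M\le4$.

{\bf Related Literature.} Signatures of the common noise are also used by \citet{HJLZ}, whose convergence theorem holds up to a supervised learning error, and by \citet{AHR}, who fix the evaluation time. \citet{CP} prove $L^p$ universality of the Brownian signature, and \citet{ABPR} bound the truncation error of a given expansion uniformly in time. Closest to our work, \citet{HSSWZ} obtain approximation rates and consistency of least squares at a single horizon. They also identify signature functionals with Wiener chaos expansions having polynomial kernels, which is our starting point; see also \citet{CFLLOT}. The linear relations among signature components at a fixed time are studied by \citet{BJA}. To our knowledge, the behavior of the fitted functional between the stamps has not been analyzed.

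Our one-dimensional tools are classical. They include an inequality of \citet{ET}, with its weighted form due to \citet{Lub}, and the decay of incomplete polynomials \citep{Lor,KL}. The instability of equispaced data goes back to Runge; we use the bound of \citet{CR} in the manner of \citet{PTK}. Interpolation with any one weight $t^\gamma$ is stable in $L^2$ at suitable nodes \citep{Nev}. The obstruction found here is that the signature makes one set of nodes serve several weights at once.

\section{Mean Field Flows and Their Regression}

We take $T=1$ and work in continuous time. Let $B$ be an $n_0$-dimensional Brownian motion. A \emph{flow} is a continuous map $m:[0,1]\to L^2(\Omega)$ such that $m_t$ is $\mcF^B_t$-measurable. We write $\mcC$ for the space of flows and set
\[
\|m\|_\infty^2=\sup_{t\in[0,1]}\EE m_t^2,\qquad \|m\|^2=\int_0^1\EE m_t^2\ud t .
\]
The first norm makes $\mcC$ a Banach space. The second is, up to normalization, the error metric of \citet{MH}. Let $\mcV_M\subset\mcC$ be the space of flows $\langle l,S^M(\hat B_{0:t})\rangle$. Here $S^M$ collects the $p=\sum_{i=0}^M(n_0+1)^i$ iterated Stratonovich integrals of order at most $M$. The letters $C$ and $\delta$ denote positive constants that do not depend on $M$ and may change from line to line.

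\begin{defn}[Designs and fits]
A \emph{design} consists of stamps $0=t_0<t_1<\dots<t_K\le1$ and weights $w_0,\dots,w_K>0$. A \emph{fit} of $m\in\mcC$ is any minimizer over $u\in\mcV_M$ of
\begin{equation}\label{eq:loss}
\sum_{j=0}^K w_j\,\EE(m_{t_j}-u_{t_j})^2 .
\end{equation}
A \emph{scheme} specifies for each $M$ a design, with $K=K_M$, and a rule $R_M$ that selects a fit $R_Mm$ as a function of $(m_{t_0},\dots,m_{t_K})$. It is \emph{consistent} if $\|R_Mm-m\|\to0$ for every $m\in\mcC$.
\end{defn}

If $m_t=\EE[\iota(X_t)\vert\mcF^B_t]$, replacing $m_{t_j}$ by $\iota(X_{t_j})$ changes \eqref{eq:loss} by a constant. Thus \eqref{eq:loss} is the large-sample limit of the regression in Sig-DFP. A rule need not be linear or continuous. The pseudoinverse, which is the limit of ridge regression as the penalty vanishes, is one example.

{\it The Sig-DFP iteration:} Given a flow $m$, let $X^m$ be the optimal state of the representative agent, and put $\Phi(m)_t=\EE[\iota(X^m_t)\vert\mcF^B_t]$. We assume that $\Phi$ maps $\mcC$ to $\mcC$. An equilibrium is a fixed point $m^*$ of $\Phi$. With exact best responses and infinitely many samples, Sig-DFP starts from $\hat m^{(0)}\in\mcV_M$ and computes
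\begin{equation}\label{eq:dfp}
\hat m^{(i)}=\tfrac{i-1}{i}\,\hat m^{(i-1)}+\tfrac1i\,R_M\Phi(\hat m^{(i-1)}),\qquad i\ge1 .
\end{equation}

\section{Signatures and Brownian Scaling}

Let $H=L^2(\mcF^B_1)$, with norm $|\cdot|$. For $0<t\le1$, Brownian scaling defines a unitary map
\[
U_t:H\to L^2(\mcF^B_t),\qquad (U_tF)(B)=F\big((t^{-1/2}B_{ts})_{0\le s\le1}\big).
\]
These maps fix constants and are strongly continuous in $t$, as one checks on bounded continuous cylinder functions. Hence $m\mapsto(U_t^{-1}m_t)_t$, with the value $m_0$ at $t=0$, identifies $\mcC$ with the continuous functions $[0,1]\to H$ whose initial value is deterministic. Both norms are preserved.

Write $I_n^t(f)$ for the iterated It\^o integral of an $(\RR^{n_0})^{\otimes n}$-valued kernel $f$ over $\{0<s_1<\dots<s_n<t\}$. For $n\ge1$ and $k\ge0$, let $H_{n,k}$ consist of the variables $I_n^1(f)$, where $f$ is a polynomial of degree at most $k$ that is orthogonal on the simplex to all polynomials of degree less than $k$. With $H_{0,0}=\RR$, the chaos expansion gives
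\[
H=\bigoplus H_{n,k},\qquad \dim H_{n,k}=n_0^n\binom{n+k-1}{k}\quad(n\ge1).
\]
We call $(n,k)$ a \emph{mode}, with \emph{level} $r=n+k$ and \emph{exponent} $\gamma=k+n/2$. We denote by $m^{n,k}(t)$ the projection of $U_t^{-1}m_t$ on $H_{n,k}$.

\begin{lem}[Decoupling]\label{lem:modes}
A flow $u$ belongs to $\mcV_M$ if and only if its modes of level $r>M$ vanish and each other mode has the form
\[
u^{n,k}(t)=t^\gamma Q(t),
\]
with $Q$ an $H_{n,k}$-valued polynomial of degree at most $M-r$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:modes}.
\end{proof}

The loss \eqref{eq:loss} is therefore minimized separately in each mode. For $n\ge1$ the stamp $t_0$ plays no role, and $Q$ has $M-r+1$ coefficients with which to match $K$ values. Suppose $1\le K\le M$. At the \emph{critical level} $r_*=M+1-K$ these numbers agree, so \emph{every} fit $u$ of $m$ satisfies
\begin{equation}\label{eq:crit}
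u^{n,k}=\mcI_\gamma m^{n,k}\quad(n+k=r_*),\qquad
\mcI_\gamma y(t):=\sum_{j=1}^K y(t_j)\Big(\frac t{t_j}\Big)^{\gamma}\ell_j(t).
\end{equation}
Here $\ell_j$ are the Lagrange polynomials of $t_1,\dots,t_K$.

{\it Three stamps:} For the stamps $0,\frac12,1$, we have $r_*=M-1$ and
\begin{equation}\label{eq:three}
\mcI_\gamma y(t)=2(1-t)(2t)^\gamma\,y(\tfrac12)+(2t-1)t^\gamma\,y(1).
\end{equation}
The squared $L^2(0,1)$ norm of the first coefficient is
\begin{equation}\label{eq:amp}
\frac{8\cdot4^\gamma}{(2\gamma+1)(2\gamma+2)(2\gamma+3)} .
\end{equation}
This is below $1$ in all critical modes when $2\le M\le4$. It exceeds $150$ in the mode $(1,8)$, which is critical for $M=10$.

\section{The Choice of Time Stamps}

\subsection{The Regression Step}

\begin{thm}[Number of time stamps]\label{thm:main}
For every dimension $n_0\ge1$, the following hold.
\begin{enumerate}
\item[(i)] Every consistent scheme has $K_M\ge M-2$ for all large $M$.
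\item[(ii)] There is a consistent scheme with linear rules and $K_M=M-2$ for $M\ge3$. Its positive stamps are the Gauss nodes of the measure $t^{13/4}\ud t$ on $[0,1]$. Its weights are $w_0=1$ and $w_j=\lambda_jt_j^{-4}$, where $\lambda_j$ are the Gauss weights.
\item[(iii)] Fits are unique if and only if $K\ge M$. If $K=M$ and the design is the Gauss--Radau rule for $\ud t$ on $[0,1]$ with fixed node $0$, then
\begin{equation}\label{eq:radau}
\|R_Mm\|\le\|m\|_\infty,\qquad \|R_Mm-m\|\le2\inf_{u\in\mcV_M}\|m-u\|_\infty\longrightarrow0 .
\end{equation}
\item[(iv)] Every consistent scheme with $t_j=j/K_M$ has $K_M\ge\delta M^2/\log M$ for all large $M$.
\end{enumerate}
\end{thm}

The value $M-2$ arises as follows. The exponents at the critical level range from $r_*/2$ to $r_*-1/2$. We show that no sequence of node sets filling $[0,1]$ can interpolate stably for two exponents that differ by $3/2$ or more. This forces $r_*\le3$. Part (ii) shows that the remaining case can be achieved. For computation, part (iii) is simpler and costs only two more stamps.

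\subsection{The Full Iteration}

\begin{cor}[Convergence with Gauss--Radau stamps]\label{cor:radau}
Let $m^*$ be an equilibrium, and suppose that $\|\Phi(m)-\Phi(m')\|_\infty\le L\|m-m'\|$ on $\mcC$ for some $L<1$. With the Gauss--Radau design, the iterates \eqref{eq:dfp} converge to a flow $\hat m$ satisfying
\[
\|\hat m-m^*\|\le\frac2{1-L}\inf_{u\in\mcV_M}\|m^*-u\|_\infty .
\]
\end{cor}

The hypothesis has the form of the short-horizon estimate used by \citet{MH}. No assumption on the regression error is needed. Theorem~\ref{thm:main} and Corollary~\ref{cor:radau} are proved in Appendix~\ref{app:main}.

\section{Examples}

{\bf Linear-Quadratic MFG with Random Exposure.} We modify the systemic risk model of \citet{CFS}, the first benchmark of \citet{MH}, by letting each agent's exposure to the common noise fluctuate. Let $n_0=1$. Let $W,V$ be idiosyncratic Brownian motions and $X_0\in L^2$, with $X_0,W,V,B$ independent. Given $m$, the agent solves
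\begin{align}
&\inf_\alpha\EE\Big[\int_0^1\Big(\frac{\alpha_t^2}2-q\alpha_t(m_t-X_t)+\frac\epsilon2(m_t-X_t)^2\Big)\ud t+\frac c2(m_1-X_1)^2\Big],\nonumber\\
&\text{where }\ud X_t=[a(m_t-X_t)+\alpha_t]\ud t+\sigma\ud W_t+\frac{\ud B_t}{1+V_t^2}.\label{eq:game}
\end{align}
The controls are progressively measurable and square integrable, $\iota(x)=x$, the constants $a,q,c,\sigma$ are nonnegative, and $\epsilon\ge q^2$. For $a=q=0$, the game with state $(X,V)$ satisfies Assumption~C.1 of \citet{MH}. In all cases the unique equilibrium is
\begin{equation}\label{eq:equil}
m_t^*=\EE X_0+\int_0^th(s)\ud B_s,\qquad h(s)=\EE\frac1{1+V_s^2}.
\end{equation}
The coefficients of the game are analytic and independent of time. Averaging over $V$ nevertheless produces a kernel $h$ that is smooth but not analytic at $0$. Its modes decay too slowly to offset the growth in \eqref{eq:three}.

\begin{thm}[Divergence]\label{thm:game}
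Consider the game \eqref{eq:game}.
\begin{enumerate}
\item[(i)] For a fixed design with $t_1<1$, the smallest norm $\|u\|$ of a fit $u\in\mcV_M$ of $m^*$ is $t_1^{-M+o(M)}$.
\item[(ii)] Let $0<\kappa<1$ and let $J\subset(0,(1-\kappa)^2)$ be compact. There are $\delta>0$ and $M_0$ such that the following holds for $M\ge M_0$ and every design with $K\le\kappa M$ and a stamp in $J$. If $u\in\mcV_M$ and $\tilde u$ is a fit of $\Phi(u)$, then
\[
\|u\|+\|\tilde u\|\ge e^{\delta M}.
\]
If the iterates \eqref{eq:dfp} converge to $\hat m$, then $\|\hat m\|\ge e^{\delta M}$. If moreover $q>0$, the best response $\alpha$ to $\hat m$ satisfies $\EE\int_0^1\alpha_t^2\ud t\ge e^{\delta M}$.
\end{enumerate}
\end{thm}

The stamps $0,\frac12,1$ are covered by $\kappa=\frac14$ and $J=\{\frac12\}$. Part (ii) shows that the agents' response cannot cancel the instability. If $c=0$ and $a+q+\epsilon<\frac12$, the same game satisfies the hypothesis of Corollary~\ref{cor:radau}, so the failure is due to the stamps alone. These claims are proved in Appendix~\ref{app:game}.

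{\bf Linear-Quadratic MFG with Finitely Many Samples.} In the unmodified benchmark, the equilibrium flow $m$ is affine in $B_t$, and $X-m$ is independent of $B$. There is no approximation error, but the idiosyncratic noise enters the regression.

\begin{prop}[Sampling error]\label{prop:noise}
Let $m\in\mcV_M$. Suppose that the centered process $\xi_t=\iota(X_t)-m_t$ is independent of $B$, with $0<v_-\le\EE\xi_t^2\le v_+$. Let $u_N\in\mcV_M$ be any least-squares solution computed from $N$ independent copies of $(X,B)$, and let $N\to\infty$.
\begin{enumerate}
\item[(i)] With the Gauss--Radau design, $N\|u_N-m\|^2$ converges in law to a variable of mean at most $v_+p$.
\item[(ii)] With the stamps $0,\frac12,1$ and $M$ large, $N\|u_N-m\|^2$ is bounded below by a sequence converging in law to a variable of mean at least $\delta M^{-3}(4+2n_0)^M$.
\end{enumerate}
\end{prop}

Here the norm is evaluated on a new noise path, with the sample held fixed. For $n_0=1$, the factor $6^M$ is of order $p^{\log_26}$, and $\log_26>2.58$. The proof is in Appendix~\ref{app:noise}.

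\section{Conclusion}

In this paper, we show that the depth of the signature and the number of time stamps in Sig-DFP cannot be chosen independently. Consistency over all continuous flows requires $M-2$ positive stamps, and this number is enough. With three stamps, increasing the depth can drive both the computed flow and the control exponentially far from equilibrium. Our results concern unpenalized least squares with one time-independent functional. A penalty that does not vanish with the sample size, or a functional that varies with time, leads to a different estimator and is left for future work.

\appendix

\section{Proof of Lemma~\ref{lem:modes}}\label{app:modes}

The first step is known; see \citet[Appendix~A.2]{HSSWZ}. Converting between It\^o and Stratonovich iterated integrals adds only shorter words. Hence $\mcV_M$ is spanned by the It\^o integrals of words of length at most $M$. Take such a word with $n$ Brownian letters, and let $j_0,\dots,j_n$ be the numbers of time letters before, between and after them. Integrating out the time letters leaves the kernel
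\[
\prod_{i=0}^n\frac{(s_{i+1}-s_i)^{j_i}}{j_i!},\qquad s_0=0,\quad s_{n+1}=t .
\]
The gaps $s_{i+1}-s_i$ are linear coordinates for $(s,t)$. Thus $\mcV_M$ consists of the flows $\sum_{n\le M}I_n^t(P_n(\cdot,t))$, where $P_n$ is any polynomial in $(s,t)$ of total degree at most $M-n$.

We now separate variables, as in the usual construction of orthogonal polynomials on a simplex \citep{DX}. The homogeneous polynomials of degree $j$ in $(s,t)$ are exactly the functions $t^jf(s/t)$ with $\deg f\le j$, and
\[
I_n^t\big(t^jf(\cdot/t)\big)=t^{j+n/2}\,U_tI_n^1(f).
\]
It follows that $\mcV_M$ is spanned by the flows $t^{j+n/2}U_te$ with $e\in H_{n,k}$ and $k\le j\le M-n$. This is the assertion. \qed

\medskip
We also record a density statement. Let $\mathcal E$ be the span of the constants and of all flows $t^{j+n/2}U_te$ with $e\in H_{n,k}$ and $j\ge k+2$. Then $\mathcal E\subset\bigcup_M\mcV_M$, and \emph{$\mathcal E$ is dense in $(\mcC,\|\cdot\|_\infty)$}. Indeed, a continuous $H$-valued function has compact range, so it is a uniform limit of finite sums of its modes. After subtracting $m_0$, each mode vanishes at $0$. It can therefore be approximated by a continuous function vanishing near $0$, and then, by Weierstrass' theorem, by $t^{\gamma+2}$ times a polynomial.

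\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:radau}}\label{app:main}

The lower bound rests on the following lemma. Put $J_i=[4^{-i}/2,\,4^{-i}]$.

\begin{lem}[Two exponents]\label{lem:two}
Let $\gamma\ge0$ and $\gamma'\ge\gamma+3/2$. Suppose that for all real data $y$,
\[
\|\mcI_\gamma y\|_{L^2(0,1)},\ \|\mcI_{\gamma'}y\|_{L^2(0,1)}\le\Lambda\max_{1\le j\le K}|y(t_j)| .
\]
If each of $J_0,\dots,J_I$ has a stamp in its first quarter and a stamp in its last quarter, then $I\le C\Lambda^2$, with $C$ an absolute constant.
\end{lem}

\begin{proof}
Let $\omega(t)=\prod_{j=1}^K(t-t_j)$, so that $\ell_j(t)=\omega(t)/(\omega'(t_j)(t-t_j))$. Define
\[
b_j=\frac1{t_j^\gamma|\omega'(t_j)|},\qquad x_i=\sum_{t_j\in J_i}b_j,\qquad z_i=\|t^\gamma\omega\|_{L^2(J_i)} .
\]
We first bound $x_iz_i$ from below. Take consecutive stamps $t_j,t_{j+1}\in J_i$, and let $\Delta_j=t_{j+1}-t_j$. Let $f=\mcI_\gamma y$, where $y$ equals $1$ at these two stamps and $0$ at the others. Then $f$ is the product of $t^\gamma$, the factors $t-t_s$ with $s\ne j,j+1$, and one affine function. Since $f(t_j)=f(t_{j+1})=1$, none of these factors vanishes on $[t_j,t_{j+1}]$. So $\log f$ is concave there, and $f\ge1$. This is the weighted Erd\H{o}s--Tur\'an inequality.

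On the middle half of $[t_j,t_{j+1}]$, it gives $1\le4t^\gamma|\omega(t)|(b_j+b_{j+1})/\Delta_j$. Summing over consecutive pairs in $J_i$ yields
\[
\sum_j\frac{\Delta_j^3}{(b_j+b_{j+1})^2}\le32z_i^2 .
\]
By H\"older's inequality, $(\sum_j\Delta_j)^3\le32z_i^2(2x_i)^2$. The assumption on the stamps gives $\sum_j\Delta_j\ge4^{-i-1}$, and therefore
\begin{equation}\label{eq:xz}
x_iz_i\ge c_0\,8^{-i},\qquad 0\le i\le I,\quad c_0=2^{-13/2}.
\end{equation}

Next we use the two stability bounds. Take $y(t_j)=\operatorname{sign}\omega'(t_j)$ on $J_0$ and $y=0$ elsewhere. For $t\in J_i$ with $i\ge1$, all terms of $\mcI_\gamma y(t)$ have the same sign, and $|t-t_j|\le1$. Hence $|\mcI_\gamma y(t)|\ge t^\gamma|\omega(t)|x_0$, and
\begin{equation}\label{eq:test1}
x_0z_i\le\Lambda,\qquad 1\le i\le I .
\end{equation}
Now take $y(t_j)=\operatorname{sign}\omega'(t_j)$ on $J_1\cup\dots\cup J_I$ and $y=0$ elsewhere. For $t\in J_0$, the terms of $\mcI_{\gamma'}y(t)$ again have the same sign. If $t_j\in J_i$, then $(t/t_j)^{\gamma'-\gamma}\ge(4^i/2)^{3/2}\ge8^i/3$. Hence
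\[
z_0\sum_{i=1}^I8^ix_i\le3\Lambda .
\]
By \eqref{eq:xz} and \eqref{eq:test1}, $8^ix_i\ge c_0/z_i\ge c_0x_0/\Lambda$. Since $x_0z_0\ge c_0$, we obtain $c_0^2I\le3\Lambda^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Each open subinterval of $(0,1)$ contains a stamp for all large $M$. Otherwise the zero flow and a deterministic bump supported in that interval would receive the same fit for infinitely many $M$, contradicting consistency.

Suppose that $K_M\le M-3$ along a subsequence, so that $r_*\ge4$. By \eqref{eq:crit}, the level-$r_*$ part of $R_Mm$ is a bounded linear function of $m\in\mcC$, whatever the rule. Its norm is at most $\|R_Mm\|$, which is bounded in $M$ for each $m$. The Banach--Steinhaus theorem gives a common bound $\Lambda$ for these operators from $\|\cdot\|_\infty$ to $\|\cdot\|$.

Apply this bound to flows $y(t)U_te$, where $e$ is a unit vector of $H_{r_*,0}$ or $H_{1,r_*-1}$. Any data at the positive stamps extend to a continuous $y$ with $y(0)=0$ and the same maximum modulus. So the stability hypothesis of Lemma~\ref{lem:two} holds with
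\[
\gamma=r_*/2,\qquad \gamma'=r_*-1/2\ge\gamma+3/2 .
\]
For each fixed $I$, the hypothesis on the stamps holds once $M$ is large. Choosing $I>C\Lambda^2$ gives a contradiction.
\end{proof}

For part (ii), let $K=M-2$ and $\nu(\mathrm dt)=t^{13/4}\ud t$. The Gauss rule $(t_j,\lambda_j)_{j=1}^K$ for $\nu$ is exact up to degree $2K-1$. The function $t^{-4}$ has positive even derivatives, so its Hermite interpolant with double nodes $t_j$ lies below it on $(0,1]$. Consequently,
\begin{equation}\label{eq:sumw}
\sum_{j=1}^Kw_j\le\int_0^1t^{-3/4}\ud t=4 .
\end{equation}
One mode will not be covered by exactness. The estimate it needs is of the type established by \citet{Nev}, and we give a direct proof.

\begin{lem}\label{lem:30}
Let $Q$ be an $H$-valued polynomial of degree at most $K-1$ with $t_j^3|Q(t_j)|^2\le1$ for $1\le j\le K$. Then $\int_0^1t^3|Q|^2\ud t\le C$.
\end{lem}

\begin{proof}
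Let $\pi$ be the orthonormal polynomial of degree $K$ for $\nu$. We use two standard facts on Jacobi polynomials \citep[(15.3.1) and Theorem~7.32.2]{Sz}:
\[
\lambda_j=\frac{2K+17/4}{t_j(1-t_j)\pi'(t_j)^2},\qquad t^{13/4}\pi(t)^2\le\frac C{\sqrt{t(1-t)}} .
\]
For $s>0$, put $\rho(s)=|Q(-s)|/|\pi(-s)|$. Partial fractions, the first fact and \eqref{eq:sumw} give
\[
\rho(s)\le\sum_{j=1}^K\frac{|Q(t_j)|}{t_j|\pi'(t_j)|}\le\sum_{j=1}^K\sqrt{\frac{w_j}{2K}}\le\sqrt2 .
\]
The function $(|Q(t)|^2-\rho(s)^2\pi(t)^2)/(t+s)$ is a polynomial in $t$ of degree at most $2K-1$. Exactness therefore implies
\[
\int\frac{|Q|^2}{t+s}\ud\nu\le\sum_{j=1}^K\frac{\lambda_j|Q(t_j)|^2}{t_j+s}+2\int\frac{\pi^2}{t+s}\ud\nu .
\]
Integrate against $s^{-1/4}\ud s$ over $(0,\infty)$. This turns $1/(t+s)$ into a constant multiple of $t^{-1/4}$, so
\[
\int_0^1t^3|Q|^2\ud t\le\sum_{j=1}^K\lambda_jt_j^{-13/4}+2\int_0^1t^3\pi^2\ud t\le4+C\int_0^1t^{-3/4}(1-t)^{-1/2}\ud t .\qedhere
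\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Here $r_*=3$, so the modes of level at least $3$ have unique least-squares solutions. In the other four modes we select $u=R_Mm$ by
\[
u^{0,0}=m_0+\mcI_2(m^{0,0}-m_0),\qquad u^{2,0}=\mcI_2m^{2,0},\qquad u^{1,k}=\mcI_{5/2}m^{1,k}\quad(k=0,1).
\]
These functions have the form required by Lemma~\ref{lem:modes} and match the data at all stamps. Thus $R_M$ is a linear rule. It reproduces constants, so in bounding it we may assume $m_0=0$.

Consider a mode of level $3\le r\le M$ other than $(3,0)$. Then $4\le2\gamma\le2r-1$. For $f=t^\gamma Q$ with $\deg Q\le M-r$, the function $t^{-4}|f|^2$ is a polynomial of degree at most $2M-5=2K-1$. Hence
\[
\int_0^1|f|^2\ud t\le\int t^{-4}|f|^2\ud\nu=\sum_{j=1}^Kw_j|f(t_j)|^2 .
\]
This also covers the ranges of $\mcI_2$ and $\mcI_{5/2}$, which correspond to the modes $(2,1)$ and $(1,2)$. Least squares does not increase the discrete norm, so
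\[
\int_0^1|u^{n,k}|^2\ud t\le\sum_{j=1}^Kw_j|m^{n,k}(t_j)|^2\qquad\text{for all }(n,k)\ne(3,0).
\]
Sum over these modes, use \eqref{eq:sumw}, and apply Lemma~\ref{lem:30} to the mode $(3,0)$. The result is $\|R_Mm\|\le C\|m\|_\infty$.

Finally, each $v\in\mathcal E$ satisfies $R_Mv=v$ for large $M$. Hence $\limsup_M\|R_Mm-m\|\le(C+1)\|m-v\|_\infty$, and the density of $\mathcal E$ gives consistency.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
If $K<M$, any multiple of $\prod_{j=0}^K(t-t_j)$ can be added to a fit. If $K\ge M$, Lemma~\ref{lem:modes} shows that an element of $\mcV_M$ vanishing at all stamps is zero, so the fit is unique.

For $u\in\mcV_M$, the same lemma shows that $\EE u_t^2$ is a polynomial of degree at most $2M$. The Gauss--Radau rule with $M+1$ nodes integrates it exactly, and its weights sum to $1$. Therefore
\[
\|R_Mm\|^2=\sum_jw_j\EE(R_Mm)_{t_j}^2\le\sum_jw_j\EE m_{t_j}^2\le\|m\|_\infty^2 .
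\]
The rest of \eqref{eq:radau} follows because $R_M$ is a linear projection onto $\mcV_M$ and $\mathcal E$ is dense.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
By (i), $K\ge M-2$ for large $M$. The solution in the mode $(2,1)$ is then unique, linear in the data, and reproduces $t^2Q$ for $\deg Q\le D:=M-3$. The Banach--Steinhaus argument above gives
\[
\|t^2Q\|_{L^2(0,1)}\le\Lambda\max_j|Q(j/K)| .
\]
By \citet{CR}, for $K'\ge2D$ there is a polynomial $Q$ of degree at most $D$ with $|Q(j/K')|\le1$ for $0\le j\le K'$ and $\sup_{[0,1]}|Q|\ge\delta e^{\delta D^2/K'}$. Take $K'=2K$. By reflection, we may assume that the supremum is attained in $[\frac12,1]$. A polynomial $P$ of degree less than $M$ satisfies $\sup_{[0,1]}|P|\le M\|P\|_{L^2(0,1)}$, as its Legendre expansion shows. Taking $P=t^2Q$ gives $\delta e^{\delta D^2/(2K)}\le4M\Lambda$, which proves the claim.
\end{proof}

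\begin{proof}[Proof of Corollary~\ref{cor:radau}]
By \eqref{eq:radau}, $R_M\Phi$ is an $L$-contraction of $(\mcV_M,\|\cdot\|)$. Let $\hat m$ be its fixed point. Round $i$ of \eqref{eq:dfp} multiplies the distance to $\hat m$ by at most $1-(1-L)/i$, so the iterates converge. Since $\Phi(m^*)=m^*$, we also have $\|\hat m-m^*\|\le L\|\hat m-m^*\|+\|R_Mm^*-m^*\|$. Now apply \eqref{eq:radau}.
\end{proof}

\section{Proof of Theorem~\ref{thm:game}}\label{app:game}

\paragraph{Best response and equilibrium.}
In terms of the new control $\alpha-q(m-X)$, problem \eqref{eq:game} is uniformly convex. By the stochastic maximum principle, its unique optimizer is $\alpha=q(m-X)-Y$, where
\begin{equation}\label{eq:fbsde}
\begin{aligned}
\ud X_t&=[(a+q)(m_t-X_t)-Y_t]\ud t+\sigma\ud W_t+(1+V_t^2)^{-1}\ud B_t,\\
\ud Y_t&=[(a+q)Y_t+(\epsilon-q^2)(m_t-X_t)]\ud t+\ud\mathcal M_t,\qquad Y_1=c(X_1-m_1),
\end{aligned}
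\end{equation}
and $\mathcal M$ is a square-integrable martingale. In particular, $\Phi$ is affine. Let $\eta$ solve the Riccati equation
\[
\dot\eta=2(a+q)\eta+\eta^2-(\epsilon-q^2),\qquad\eta_1=c .
\]
It is nonnegative and real analytic on $[0,1]$. For the martingale $m^*$ in \eqref{eq:equil}, the system is solved by $Y=\eta(X-m^*)$. Conditioning on $B$ then gives $\Phi(m^*)=m^*$. Conversely, at any equilibrium, $\EE[Y_t\vert\mcF^B_t]$ solves a homogeneous linear backward equation with zero terminal value. It therefore vanishes, which forces \eqref{eq:equil}.

If $c=0$, the difference $\Delta X$ between the responses to $m$ and $m'$ satisfies
\[
\|\Delta X\|_\infty\le(a+q+\epsilon)\big(\|m-m'\|+\|\Delta X\|_\infty\big)
\]
by \eqref{eq:fbsde}. So Corollary~\ref{cor:radau} applies when $a+q+\epsilon<\frac12$.

\paragraph{Three estimates.}
Let $\triangle=\{(t,s):0\le s\le t\le1\}$. If $f$ has Lipschitz constant at most $CM^2\sup_\triangle|f|$, then integrating near a maximum point of $|f|$ gives
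\begin{equation}\label{eq:nik}
\|f\|_{L^2(\triangle)}\ge\delta M^{-2}\sup_\triangle|f| .
\end{equation}
Polynomials of degree at most $M$ have this Lipschitz bound, by Markov's inequality on convex bodies \citep{Wil}. The next lemma is the known bound for incomplete polynomials \citep{Lor,KL}.

\begin{lem}\label{lem:inc}
Let $0<\vartheta<1$. Let $F$ be a polynomial of degree at most $M$ with a zero of order at least $\vartheta M$ at $0$. For $0<\tau<\vartheta^2$,
\[
|F(\tau)|\le\exp\Big(-M\int_\tau^{\vartheta^2}\sqrt{\frac{\vartheta^2-x}{1-x}}\,\frac{\mathrm dx}x\Big)\sup_{[0,1]}|F| .
\]
\end{lem}

\begin{proof}
Let $g_\infty$ and $g_0$ be the Green functions of the complement of $[\vartheta^2,1]$ with poles at $\infty$ and $0$. The function $\log|F|-Mg_\infty+\vartheta Mg_0$ is subharmonic off the interval and the poles, and is bounded above near both poles. So it is at most $\log\sup_{[0,1]}|F|$. It remains to insert
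\[
g_\infty(\tau)=\int_\tau^{\vartheta^2}\frac{\mathrm dx}{\sqrt{(\vartheta^2-x)(1-x)}},\qquad
g_0(\tau)=\int_\tau^{\vartheta^2}\frac{\vartheta\ud x}{x\sqrt{(\vartheta^2-x)(1-x)}} .\qedhere
\]
\end{proof}

Let $L_k(v)=\frac{\sqrt{2k+1}}{k!}\frac{\mathrm d^k}{\mathrm dv^k}[v^k(1-v)^k]$ be the orthonormal Legendre polynomials on $[0,1]$. We shall use Bernstein's theorem: a function that is holomorphic and bounded on a fixed neighborhood of $[0,1]$ is within $Ce^{-\delta D}$, on $[0,1]$, of its Chebyshev partial sum of degree $D$.

\begin{lem}\label{lem:h}
Let $J\subset(0,1]$ be compact and $\rho>0$. Let $G$ be holomorphic on the $2\rho$-neighborhood of $[0,1]$, with $|G|\le1/\rho$ there and $G\ge\rho$ on $[-\rho,1]$. There are $C$ and $k_0$, depending only on $J$ and $\rho$, such that
\[
\int_0^1G(v)h(\tau v)L_k(v)\ud v\ge e^{-Ck^{2/3}},\qquad\tau\in J,\quad k\ge k_0 .
\]
\end{lem}

\begin{proof}
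Put $Z=1/(\tau V_1^2)$, so that $h(\tau v)=\EE[Z/(v+Z)]$. Then
\[
G(v)h(\tau v)=\EE\Big[1_{Z\le\rho}\frac{ZG(-Z)}{v+Z}\Big]
+\EE\Big[1_{Z\le\rho}\,Z\,\frac{G(v)-G(-Z)}{v+Z}\Big]
+G(v)\,\EE\Big[1_{Z>\rho}\frac Z{v+Z}\Big].
\]
The last two terms are holomorphic and bounded on the $\rho/2$-neighborhood of $[0,1]$. Their integrals against $L_k$ are therefore $O(e^{-\delta k})$. After $k$ integrations by parts, the first term contributes
\[
\sqrt{2k+1}\;\EE\Big[1_{Z\le\rho}\,ZG(-Z)\int_0^1\frac{v^k(1-v)^k}{(v+Z)^{k+1}}\ud v\Big].
\]
The integrand is nonnegative. Restrict to $\frac12k^{-2/3}\le Z\le k^{-2/3}$, an event of probability at least $e^{-Ck^{2/3}}$, and to $k^{-1/3}\le v\le2k^{-1/3}$. There both $(1-v)^k$ and $(v/(v+Z))^k$ are at least $e^{-Ck^{2/3}}$. The claim follows.
\end{proof}

By the \emph{kernel} of a square-integrable adapted process, we mean the function $f$ on $\triangle$ such that $\int_0^tf(t,s)\ud B_s$ is the projection of its time-$t$ value on the first chaos of $B$. For a flow, the mode $(1,k)$ has coordinate $\sqrt t\int_0^1f(t,tv)L_k(v)\ud v$. The kernel of $u\in\mcV_M$ is a polynomial of degree less than $M$, and its $L^2(\triangle)$ norm is at most $\|u\|$. From now on $k=M-K$, so that the mode $(1,k)$ is critical.

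\begin{proof}[Proof of Theorem~\ref{thm:game}(i)]
Let $u$ be a fit of $m^*$ with kernel $\phi$, and put $F(t)=\int_0^1\phi(t,tv)L_k(v)\ud v$. This polynomial has degree at most $M$ and a zero of order at least $k$ at $0$. By \eqref{eq:crit} and Lemma~\ref{lem:h}, $F(t_1)\ge e^{-CM^{2/3}}$. By \eqref{eq:nik}, $\sup_{[0,1]}|F|\le CM^2\|u\|$. Apply Lemma~\ref{lem:inc}, let $M\to\infty$, and then let $\vartheta\uparrow1$. This gives $\|u\|\ge t_1^{-M+o(M)}$, uniformly over fits.

For the reverse bound, use Lagrange interpolation at all stamps in the mode $(0,0)$, and use $\mcI_\gamma$ in the other modes of level below $r_*$. Every mode $f$ of the resulting fit with $n\ge1$ satisfies $f=\mcI_\gamma f$, and only exponents $\gamma\le M$ occur. Hence $|f(t)|^2\le Ct_1^{-2M}\sum_jw_j|f(t_j)|^2$. Summing over modes gives $\|u\|\le Ct_1^{-M}\|m^*\|_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}(ii)]
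Let $\phi$ and $\tilde\phi$ be the kernels of $u$ and $\tilde u$, and put $\Gamma=\sup_\triangle|\phi|+\sup_\triangle|\tilde\phi|$. Let $\tau\in J$ be a stamp. All constants below are uniform in $\tau$.

{\it Step 1: the kernel of the response.} Let $x,y$ be the kernels of the solution $X,Y$ of \eqref{eq:fbsde} with $m=u$. Then $x$ is also the kernel of $\Phi(u)$. The kernel of a martingale does not depend on $t$. Projecting \eqref{eq:fbsde} therefore gives, for almost every $s$ and for $t\in[s,1]$,
\begin{equation}\label{eq:ode}
\begin{aligned}
\partial_tx&=(a+q)(\phi-x)-y,& x(s,s)&=h(s),\\
\partial_ty&=(a+q)y+(\epsilon-q^2)(\phi-x),& y(1,s)&=c(x-\phi)(1,s).
\end{aligned}
\end{equation}
Set $\theta=a+q+\eta$, $\beta=\epsilon-q^2-(a+q)\eta$ and $\zeta=y-\eta x$. Then $\partial_t\zeta=\theta\zeta+\beta\phi$, and
\begin{equation}\label{eq:sol}
\begin{aligned}
\zeta(t,s)&=-ce^{-\int_t^1\theta}\phi(1,s)-\int_t^1e^{-\int_t^z\theta}\beta_z\,\phi(z,s)\ud z,\\
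x(t,s)&=e^{-\int_s^t\theta}h(s)+\int_s^te^{-\int_z^t\theta}\big[(a+q)\phi-\zeta\big](z,s)\ud z .
\end{aligned}
\end{equation}
Take $t=\tau$ and $s=\tau v$, insert the first line in the second, and exchange the integrals. The values $\phi(z,s)$ enter for $z\in[s,\tau]$, for $z\in[\tau,1]$, and at $z=1$. Parameterizing the two intervals affinely by $\lambda\in[0,1]$ gives
\[
x(\tau,\tau v)=G(v)h(\tau v)+\Psi(\tau,v),\qquad G(v)=e^{-\int_{\tau v}^\tau\theta},
\]
where, for $t\in[0,1]$, we define
\[
\Psi(t,v)=\int_0^1\Big[A_1\,\phi\big(tv+\lambda t(1-v),tv\big)+A_2\,\phi\big(t+\lambda(1-t),tv\big)+A_3\,\phi(1,tv)\Big]\ud\lambda .
\]
The coefficients $A_i=A_i(v,\lambda)$ depend on $\tau$ but not on $t$ or $\phi$. They are formed from $\eta$ and affine functions of $v$ by sums, products, exponentials, and integrals with endpoints affine in $v$. So they are holomorphic in $v$ and uniformly bounded on a fixed neighborhood of $[0,1]$. Likewise, $G$ satisfies the assumptions of Lemma~\ref{lem:h} with a fixed $\rho$.

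{\it Step 2: $\Gamma$ is exponentially large.} The fit $\tilde u$ interpolates the critical mode $(1,k)$ at $\tau$, and $k\ge(1-\kappa)M$. By Lemma~\ref{lem:h},
\begin{equation}\label{eq:key}
\int_0^1\big[\tilde\phi(\tau,\tau v)-\Psi(\tau,v)\big]L_k(v)\ud v=\int_0^1G(v)h(\tau v)L_k(v)\ud v\ge e^{-CM^{2/3}} .
\end{equation}
Fix $\vartheta$ with $\sqrt{\max J}<\vartheta<1-\kappa$. Define $\bar\Psi$ by replacing each $A_i$ in $\Psi$ with its Chebyshev partial sum in $v$ of degree $\lfloor(1-\kappa-\vartheta)M\rfloor$. All arguments of $\phi$ lie in $\triangle$, so $|\Psi-\bar\Psi|\le Ce^{-\delta M}\Gamma$ on $[0,1]^2$. The function
\[
F(t)=\int_0^1\big[\tilde\phi(t,tv)-\bar\Psi(t,v)\big]L_k(v)\ud v
\]
is a polynomial of degree at most $M$, bounded by $C\Gamma$ on $[0,1]$.

In the arguments of $\phi$ and $\tilde\phi$, the variable $v$ occurs only through $tv$. The coefficient of $t^j$ in the bracket therefore has degree at most $j+(1-\kappa-\vartheta)M$ in $v$. For $j<\vartheta M$, this degree is less than $k$. Thus $F$ has a zero of order at least $\vartheta M$ at $0$, and Lemma~\ref{lem:inc} gives $|F(\tau)|\le Ce^{-\delta M}\Gamma$.

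The left side of \eqref{eq:key} is then at most $Ce^{-\delta M}\Gamma$. Hence $\Gamma\ge e^{\delta M}$ for large $M$, with a smaller $\delta$. The bound on $\|u\|+\|\tilde u\|$ follows from \eqref{eq:nik}.

{\it Step 3: limits of the iteration.} The relation ``$u$ is a fit of $m$'' is given by the normal equations, which are linear and continuous in $(u,m)$. By \eqref{eq:dfp}, $\hat m^{(i)}$ is therefore a fit of $\frac1i\sum_{j<i}\Phi(\hat m^{(j)})$. The affine map $\Phi$ is continuous on the finite-dimensional space $\mcV_M$. So a limit $\hat m$ is a fit of $\Phi(\hat m)$. Step~2, with $u=\tilde u=\hat m$, shows that both $\sup_\triangle|\phi|$ and $\|\hat m\|$ are at least $e^{\delta M}$.

{\it Step 4: the control.} Let $q>0$. The best response to $\hat m$ has kernel $\psi=q(\phi-x)-y$. Put $A=\sup_\triangle|\psi|$. At $t=1$ we have $\psi=(q+c)(\phi-x)$, so $|y(1,s)|\le A$. Substituting $\phi-x=(\psi+y)/q$ in \eqref{eq:ode} and using Gronwall's lemma gives, in turn,
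\[
|y|\le CA,\qquad|\phi-x|\le CA,\qquad|x|\le1+CA .
\]
Thus $\sup_\triangle|\phi|\le1+CA$, and $A$ is exponentially large. By \eqref{eq:sol}, Markov's inequality and $|h'|\le1$, the Lipschitz constant of $\psi$ is at most $CM^2(1+\sup_\triangle|\phi|)\le CM^2A$. Now \eqref{eq:nik} gives
\[
\EE\int_0^1\alpha_t^2\ud t\ge\|\psi\|_{L^2(\triangle)}^2\ge\delta M^{-4}A^2,
\]
which completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:noise}}\label{app:noise}

Give $\mcV_M$ the semi-inner product $\sum_jw_j\EE[u_{t_j}u'_{t_j}]$. Its null vectors vanish almost surely at every stamp, so they do not affect the empirical loss. Let $(f^b)$ be an orthonormal basis of the quotient. The empirical Gram matrix in this basis tends to the identity almost surely. By the normal equations and the central limit theorem, the coordinates of $\sqrt N(u_N-m)$ converge in law to a centered Gaussian vector with the covariance of
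\[
\Big(\sum_jw_j\,\xi_{t_j}f^b_{t_j}\Big)_b .
\]

For the Gauss--Radau design, this semi-inner product induces the norm $\|\cdot\|$, and $\sum_jw_j=1$. By Jensen's inequality and independence, each coordinate has variance at most $v_+$. There are at most $p$ coordinates, which proves (i).

For three stamps, choose the basis mode by mode. Let $e$ run through orthonormal bases of the spaces $H_{n,k}$ with $n+k=M-1$. For each $e$, include the two flows $w_j^{-1/2}(t/t_j)^\gamma\ell_j(t)U_te$, $j=1,2$. Null vectors have no component at this level, by \eqref{eq:crit}. The $e$-components of $\sqrt N(u_N-m)$ therefore converge jointly in law to functions of the form
\[
2(1-t)(2t)^\gamma\,Z_1+(2t-1)t^\gamma\,Z_2,\qquad\EE Z_j^2=\EE\xi_{t_j}^2 .
\]
Here $(M-1)/2\le\gamma\le M$. By \eqref{eq:amp} and the triangle inequality, the expected squared $L^2(0,1)$ norm of each limit is at least $\delta M^{-3}4^\gamma$ for large $M$. The sum of the squared norms of the $e$-components is at most $N\|u_N-m\|^2$. Finally,
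\[
\sum_{n+k=M-1}4^\gamma\dim H_{n,k}=\sum_{n=1}^{M-1}\binom{M-2}{n-1}(2n_0)^n\,4^{M-1-n}=2n_0(4+2n_0)^{M-2},
\]
which proves (ii). \qed

\end{document}
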